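# Bias, variance and tuning of the POT-flavored estimator of the Pickands dependence function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic bias and variance of Zou's POT-flavored madogram estimator. We cover estimated margins, disjoint and overlapping blocks, any dimension, and a weight parameter that may tend to zero. The bias contains a block-boundary term that is absent from the known formula, and we find the exact range of second-order parameters in which this term must vanish. We also construct a data-driven weight and block size whose mean squared error is asymptotically that of the oracle choice.

## 1 Introduction

Extremal dependence is usually estimated either from Block Maxima (BM) or by the Peak-Over-Threshold (POT) method; see [2] for a comparison. Zou [1] introduced an estimator that lies between the two.

Let $\{X_t\}_{t\in\mathbb Z}$ be a strictly stationary $d$-variate series with continuous margins, and let $C_m$ be the copula of the componentwise maximum of $X_1,\dots,X_m$. Suppose that $C_m$ converges to an extreme-value copula $C_\infty$. Write
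$$L_m(x)=-\log C_m(e^{-x}),\qquad L(x)=-\log C_\infty(e^{-x}),\qquad x\in[0,\infty)^d .$$
The function $L$ is convex and homogeneous of order one. Its restriction $A$ to the unit simplex is the Pickands dependence function [3]. Rank-based estimators of $A$ are studied in [4], and madogram estimators in [5, 6].

The estimator of [1] is a madogram with a weight parameter $c>0$, and a small $c$ acts like a high threshold. Proposition 3.1 of [1] gives its bias and variance for $d=2$, fixed $c$, disjoint blocks and known margins. The estimators used in practice, which are based on ranks, are examined there by simulation. The case $c\to0$ is discussed without proof, and the data-driven choice of $(m,c)$ is left open. This paper obtains the following.

1. **Variance.** We derive the variance and the limit law of the rank-based estimators, for bounded $c$ that may tend to zero (Proposition 3.1). No condition on the size of the bias is needed, and our lower bound on $c$ cannot be relaxed.
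2. **Bias.** Let the mixing coefficients be $O(h^{-\gamma})$ and let $\rho$ be the second-order parameter. The bias formula of [1] holds for all such series if and only if $\rho>-\gamma/(\gamma+1)$. We give a corrected two-term formula on a range twice as long, which always contains $\rho=-1$, and we cover $c\to0$ (Propositions 3.2, 3.3 and 5.1).
3. **Tuning.** We show when $c\to0$ improves on every fixed $c$ and when it is harmful. We then select $(m,c)$ from the data with asymptotically no loss in mean squared error (MSE) (Propositions 4.1–4.3).

The closest general results are the limit theorems for empirical copulas of disjoint [7] and overlapping [8] block maxima. For fixed $c$ they give asymptotic normality of the estimator, under $\beta$-mixing and an extra condition on the convergence of $C_m$. They do not give convergence of moments, and they do not cover $c\to0$. Homogeneity of the second-order function is proved for independent data in [9, Lemma 2.2]. Block-boundary effects are known for estimators of the extremal index and other cluster indices [10, 11].

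Section 2 defines the estimator and Section 3 states its asymptotic properties. Section 4 treats the choice of $c$ and $m$. Section 5 gives examples that show sharpness. All proofs are in the Appendix.

## 2 POT-flavored Pickands Dependence Function Estimator

Fix $w\in(0,1)^d$ with $\sum_jw_j=1$, and write $A=A(w)$. Points on the boundary of the simplex reduce to a lower dimension. Let $M_{ij}=\max\{X_{t,j}:i\le t<i+m\}$, with distribution function $F_{m,j}$. Disjoint and overlapping blocks start at the indices
$$I^{\rm D}=\{1,m+1,\dots,(\lfloor n/m\rfloor-1)m+1\},\qquad I^{\rm O}=\{1,\dots,n-m+1\}.$$
Fix $\Psi\in\{{\rm D},{\rm O}\}$ and put $I=I^\Psi$. Define
$$U_{ij}=F_{m,j}(M_{ij}),\qquad \hat U_{ij}=\frac1{|I|}\sum_{i'\in I}\mathbf 1(M_{i'j}\le M_{ij}),\qquad \hat{\mathcal S}=\frac1{|I|}\sum_{i\in I}\max_j\hat U_{ij}^{1/(cw_j)} .$$
The estimator is
$$\hat A=\phi_c(\hat{\mathcal S}/c),\qquad \phi_c(s)=\min\Big\{2,\frac{s}{1-cs}\Big\},\quad 0\le s\le 1/c .$$
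Let $\hat A^\circ$ be the version with $U_{ij}$ in place of $\hat U_{ij}$. The population counterpart is
$$A_{m,c}=\phi_c(s_m),\qquad s_m=\frac1c\int_0^\infty e^{-z}\{1-C_m(e^{-czw})\}\,dz. \tag{2.1}$$
With $C_\infty$ in place of $C_m$, this gives $s_\infty=A/(1+cA)$ and $\phi_c(s_\infty)=A$. Our results are simplest in terms of
$$\lambda=\frac{c}{1+cA},\qquad R=\frac m\lambda ,$$
where $R$ plays the role of an effective block size.

**Remark 2.1.** For $d=2$ this is the estimator of [1], truncated at 2. Since $A\le1$, the truncation can only reduce the error. Some truncation is needed for moments to exist, because all block maxima may be tied with positive probability, and then $\hat{\mathcal S}=1$.

## 3 Asymptotic Properties

**Assumption 3.1.** $C_m\to C_\infty$, an extreme-value copula. The series is $\alpha$-mixing with $\alpha(h)=O(h^{-\gamma})$ for some $\gamma>1$. Put $\kappa=\gamma/(\gamma+1)\in(1/2,1)$.

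**Assumption 3.2.** The sequence $c=c_n>0$ is bounded, $m\to\infty$, $nc/m\to\infty$ and $cm^\gamma\to\infty$.

**Assumption 3.3.** There are a positive function $a$, regularly varying of order $\rho<0$, and a non-null function $S$ such that $(C_m-C_\infty)/a(m)\to S$ uniformly on $[0,1]^d$.

For fixed $c$, these are the assumptions of [1] without its conditions 3.2(ii) and 3.2(iii).

We begin with the variance. Let $\Delta(x,y)=L(x)+L(y)-L(x\vee y)$. Put $w^0=w$ and $\theta_0=1$. For $j=1,\dots,d$, put $w^j=w_je_j$ and $\theta_j=-\partial_jL(w)$, where $e_j$ is the $j$th unit vector. Define
$$v_q=\sum_{i,j=0}^d\theta_i\theta_j\int_0^\infty\!\!\int_0^\infty e^{-s-s'}\Delta(sw^i,s'w^j)^q\,ds\,ds',\qquad V^\Psi(\lambda)=\sum_{q\ge1}\psi_q^\Psi v_q\lambda^{q-1},$$
where $\psi^{\rm D}_q=1/q!$ and $\psi_q^{\rm O}=2/(q+1)!$. The series converges because $0\le\Delta(sw^i,s'w^j)\le A\min(s,s')$ and $\lambda A<1$.

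**Proposition 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $L$ be differentiable at $w$. Then*
$$\mathbb E\hat A=A_{m,c}+o\big(\sqrt{R/n}\big),\qquad \operatorname{Var}\hat A=\frac Rn\{V^\Psi(\lambda)+o(1)\}.$$
*If $\lambda\to\lambda_0\ge0$, then $\sqrt{n/R}\,(\hat A-A_{m,c})\Rightarrow N(0,V^\Psi(\lambda_0))$.*

*The same holds for $\hat A^\circ$, with $\theta_1=\dots=\theta_d=0$ and without differentiability. Moreover, $\mathbb E\hat A^\circ=A_{m,c}+O(R/n)$.*

**Remark 3.1.** With known margins, $v_q=q!(A/2)^q$ and $V^{\rm D}(\lambda)=A/(2-\lambda A)$. For $d=2$ and fixed $c$ this is Proposition 3.1(ii) of [1].

We turn to the bias. Under Assumption 3.3, put $T(x)=-S(e^{-x})/C_\infty(e^{-x})$. This function is continuous, and $L_m-L=a(m)\{T+o(1)\}$ locally uniformly. Define
$$T_1(x)=2^\rho T(2x)-T(x),\qquad T_0(x)=2T(x)-2^\rho T(2x),$$
so that $T=T_1+T_0$. We call $T_0$ the *boundary term*. It is the limit of $\{2L_m(x)-L_{2m}(2x)\}/a(m)$, so it vanishes if adjacent blocks are independent.

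**Proposition 3.2.** *Let Assumptions 3.1 and 3.3 hold. If $\rho>-2\kappa$, then*
$$T(\tau x)=\tau^{1-\rho}T_1(x)+\tau^{-\rho}T_0(x)\qquad\text{for all }\tau>0,\ x\in[0,\infty)^d .$$
*If $\rho>-\kappa$, then $T_0=0$.*

Call $x\in(0,\infty)^d$ *regular* if $L(x+y)=L(x)+\nabla L(x)\cdot y+O(|y|^2)$ as $y\to0$. By Alexandrov's theorem on convex functions, almost every point is regular. By homogeneity, so is almost every point of the simplex. Put
$$\beta(c,w)=\frac1\lambda\int_0^\infty e^{-s}T(\lambda sw)\,ds .$$
For $\rho>-2\kappa$, Proposition 3.2 gives
$$\beta(c,w)=\lambda^{-\rho}\Big\{\Gamma(2-\rho)T_1(w)+\frac{\Gamma(1-\rho)T_0(w)}{\lambda}\Big\}. \tag{3.1}$$

**Proposition 3.3.** *Let Assumptions 3.1–3.3 hold.*

*(i) If $c$ is bounded away from zero, then $A_{m,c}-A=a(m)\{\beta(c,w)+o(1)\}$.*

*(ii) In all cases, $A_{m,c}-A=a(R)\{\Gamma(2-\rho)T_1(w)+o(1)\}+O(R^{-\kappa}/c)$.*

*(iii) If $\rho>-2\kappa$, $w$ is regular and $R^{-2\kappa}=o(c\,a(R))$, then*
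$$A_{m,c}-A=a(R)\Big\{\Gamma(2-\rho)T_1(w)+\frac{\Gamma(1-\rho)T_0(w)+o(1)}{\lambda}\Big\}.$$

**Remark 3.2.** Up to sign, the bias coefficient in [1, Proposition 3.1(i)] is $\lambda^{-\rho}\Gamma(2-\rho)T(w)$. Its proof uses the homogeneity $T(\tau x)=\tau^{1-\rho}T(x)$, for which it refers to [8]. For $\rho>-\kappa$ this homogeneity follows from a blocking argument, and we claim no novelty for that part. For every $\rho\le-\kappa$ it can fail (Section 5). The two-term decomposition replaces it down to $-2\kappa$.

**Remark 3.3.** Remark 3.2 of [1] predicts a variance of order $m/(cn)$ and a bias of order $a(m/c)$ as $c\to0$. Proposition 3.1 confirms the first prediction whenever $v_1>0$. Part (ii) confirms the second when $T_1(w)\neq0$ and $R^{-\kappa}=o(c\,a(R))$. If $T_0(w)\ne0$, part (iii) shows that the bias exceeds the prediction by a factor of order $1/c$.

## 4 Choice of Weight and Block Size

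**Proposition 4.1.** *Let $L$ be differentiable at $w$. Then $v_q\ge0$ for all $q$. If $0<\partial_jL(w)<1$ for some $j$, then $v_1>0$. If $v_1>0$, then $v_2>0$. In that case both $V^\Psi$ are strictly increasing, and*
$$v_1=V^{\rm O}(0)=V^{\rm D}(0)<V^{\rm O}(\lambda)<V^{\rm D}(\lambda)\qquad(\lambda>0).$$

This links two known facts: overlapping blocks reduce the variance in the BM regime [8], but not in the POT regime [12, 13].

Fix a finite set $\mathcal W$ of interior points of the simplex and a number $\bar c>0$. As in the simulations of [1, 7], we sum the MSE over $\mathcal W$. Let
$$\mathrm{MSE}_n(m,c)=\sum_{w\in\mathcal W}\mathbb E\{\hat A(w)-A(w)\}^2,\qquad B(c)=\sum_{w\in\mathcal W}\beta(c,w)^2,\qquad \sigma(c)=\sum_{w\in\mathcal W}\frac{V^\Psi(\lambda)}\lambda ,$$
where $\lambda$ and $V^\Psi$ depend on $w$. We consider $c\in[\underline c_n,\bar c]$ and $m\in[h_n,n/h_n]$, where $h_n=\exp\sqrt{\log n}$. Let $\mathrm{MSE}_n^*$ be the infimum of $\mathrm{MSE}_n$ over this range, and put $\vartheta=-2\rho/(1-2\rho)$.

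**Assumption 4.1.** Assumptions 3.1 and 3.3 hold with $a(m)=m^\rho$. All points of $\mathcal W$ are regular, $v_1>0$ at one of them, and $B>0$ on $(0,\bar c]$. One of the following holds:

- (a) $\underline c_n$ is a constant in $(0,\bar c)$;
- (b) $\underline c_n=1/\log n$ and $\rho>-\kappa$;
- (c) $\underline c_n=1/\log n$, $\rho>-2\kappa$, and $T_0(w)\neq0$ for some $w\in\mathcal W$.

**Proposition 4.2.** *Under Assumption 4.1, uniformly in $c\in[\underline c_n,\bar c]$,*
$$\min_{h_n\le m\le n/h_n}\mathrm{MSE}_n(m,c)\sim(1-2\rho)(-2\rho)^{-\vartheta}B(c)^{1-\vartheta}\{\sigma(c)/n\}^{\vartheta}.$$

**Remark 4.1.** Take $\mathcal W=\{w\}$. In case (b), (3.1) shows that the right side is a constant multiple of $\{V^\Psi(\lambda)/n\}^\vartheta$. So $c=1/\log n$, with either type of blocks, improves on every fixed $c$ by the factor $\{v_1/V^\Psi(\lambda)\}^\vartheta<1$. In case (c), the right side grows like $c^{-2(1-\vartheta)}n^{-\vartheta}$ as $c\to0$, so the best weight stays away from zero.

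We now choose $(m,c)$ from the data. Estimating an MSE at a smaller sample size is an idea of Hall [14]. Using two such sizes to eliminate $\rho$ follows Danielsson et al. [15].

Fix an integer $p\ge5$. Let $n_0=\lfloor n/\log n\rfloor$, $\nu_i=\lfloor n^{i/p}\rfloor$ for $i=1,2$, and $\mathcal G=\{(1+1/\log n)^j:j\in\mathbb Z\}$. At sample size $\nu$, the candidates are $c\in\mathcal G\cap[\underline c_n,\bar c]$ and $m\in\{\lfloor g\rfloor:g\in\mathcal G\}\cap[h_n,\nu/h_n]$.

1. Compute the estimator from $X_1,\dots,X_{n_0}$ with $(m,c)=(\nu_2,\bar c)$. Call it $\tilde A$.
2. For $i=1,2$, cut $X_1,\dots,X_{n_0}$ into $\lfloor n_0/\nu_i\rfloor$ consecutive subsamples of length $\nu_i$, and compute $\hat A$ on each. Let $\hat M_i(m,c)$ be the average of $\sum_{w\in\mathcal W}\{\hat A(w)-\tilde A(w)\}^2$ over the subsamples.
3. Let $(\hat m_2,\hat c)$ minimize $\hat M_2$, and let $\hat m_1$ minimize $\hat M_1(\cdot,\hat c)$. Let $\hat m$ be the candidate for sample size $n$ nearest to $\hat m_1(\hat m_2/\hat m_1)^{p-1}$. Break ties by any fixed rule.
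4. Let $\hat A^{\rm ad}$ be the estimator computed from $X_{2n_0+1},\dots,X_n$ with $(\hat m,\hat c)$.

**Proposition 4.3.** *Under Assumption 4.1, $\mathrm{MSE}_n(\hat m,\hat c)/\mathrm{MSE}^*_n\to1$ in probability. If $p>4(1-2\rho)$, then also*
$$\frac{\sum_{w\in\mathcal W}\mathbb E\{\hat A^{\rm ad}(w)-A(w)\}^2}{\mathrm{MSE}_n^*}\to1 .$$

**Remark 4.2.** The choice $p=20$ covers every $\rho>-2$. A single procedure therefore handles both (b) and (c), with no knowledge of $\rho$, $\gamma$ or $S$, and with no third-order condition. The result is asymptotic, and the oracle ranges over the family of Section 2. Under third-order conditions, bias correction as in [8] can give faster rates.

## 5 Examples

### 5.1 A lagged copy

Let $X_t=(Y_t,Y_{t-1})$, with $Y_t$ independent and uniform on $(0,1)$. This series is 1-dependent, and
$$L_m(x)=x_1\vee x_2+(x_1\wedge x_2)/m .$$
So $\rho=-1$, and $A_{m,c}-A=(w_1\wedge w_2)/m$ exactly, for every $c$. The formula of [1] would give $2\lambda(w_1\wedge w_2)/m$.

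### 5.2 Lags that depend on the level

**Proposition 5.1.** *For every $\gamma>1$ and every $\rho\le-\kappa$, there is a bivariate series that satisfies Assumptions 3.1 and 3.3 with*
$$a(m)=m^\rho,\qquad L(x)=x_1\vee x_2,\qquad T(x)=T_0(x)=(x_1\wedge x_2)^{-\rho}/|\rho| .$$
*For the series with $\rho=-\kappa$, if $m\to\infty$ and $cm^\gamma$ stays bounded, then $\liminf(A_{m,c}-A)>0$.*

For these series the bias coefficient of [1] is $(1-\rho)\lambda$ times the true coefficient $\beta(c,w)$. So the threshold $-\kappa$ in Proposition 3.2 is sharp. The series with $\rho=-\kappa$ shows two more things. First, the condition $cm^\gamma\to\infty$ is needed for $A_{m,c}\to A$. Second, by Proposition 3.3(iii) with $w_1\ne w_2$, the remainder $O(R^{-\kappa}/c)$ in Proposition 3.3(ii) is attained.

### 5.3 Asymptotic independence

If $L(x)=\sum_jx_j$, then $v_q=q!\,2^{-q}(1-\sum_jw_j^q)$, so $v_1=0<v_2$. Suppose that $a(m)=m^\rho$ with $\rho>-\kappa$, and that $T(w)\ne0$. By Propositions 3.1 and 3.3(ii), the smallest MSE at $w$ over $m\in[h_n,n/h_n]$ has exact order $n^{-\vartheta}$ for each fixed $c$. For $c=1/\log n$ it is $o(n^{-\vartheta})$. This gain does not occur with known margins, where $v_1=1/2$.

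## Appendix

The letter $K$ denotes constants that may change from line to line. We use three standard facts.

- If two variables are bounded by 1 and their $\sigma$-fields have mixing coefficient $\alpha$, then their covariance is at most $4\alpha$ in modulus, or $16\alpha$ for complex variables.
- A pair of independent copies of the series has mixing coefficients at most $2\alpha(h)$ [20, Theorem 5.1].
- Potter's bound [21, Proposition B.1.9]: for $\varepsilon>0$ and large $s,t$, we have $a(s)/a(t)\le2\max\{(s/t)^{\rho+\varepsilon},(s/t)^{\rho-\varepsilon}\}$.

For $u\in(-\infty,\infty]^d$, let $Q_s(u)=\mathbb P(X_1\le u,\dots,X_s\le u)$, with $Q_0=1$. Put $G_s=-\log Q_s$ and $g_s(u)=(-\log F_{s,j}(u_j))_{j\le d}$, so that $G_s(u)=L_s(g_s(u))$. Write $\delta_r=r^{-\kappa}$ and $E_s=L_s-L$. Assumption 3.1 is in force in both lemmas.

The first lemma says that $G_s$ is nearly linear in $s$, and affine to a higher order. For 1-dependent sequences, approximations of the second kind are due to Haiman [16]. Our proof uses duplicated variables, as in [17], and the doubling argument of Hyers [18].

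**Lemma A.1.** *Fix an integer $\Theta\ge2$. There is a $K$ such that the following hold for all large $r$ and all $u$ with $G_r(u)\le\Theta$.*

*(i) Let $\mathcal E$ be the event that $X_t\le u$ throughout an interval. Let $\mathcal E'$ be an event determined by the times on one side of that interval. Then $|\operatorname{Cov}(\mathbf 1_{\mathcal E},\mathbf 1_{\mathcal E'})|\le K\delta_r$.*

*(ii) $|G_s-(s/r)G_r|\le K\delta_r$ for $0\le s\le\Theta r$.*

*(iii) $|G_s-(2-s/r)G_r+(1-s/r)G_{2r}|\le K\delta_r^2\,r/s$ for $r\delta_r\le s\le r$.*

*Parts (ii) and (iii) also hold for each coordinate of $g_s$.*

*Proof.* The last claim follows from (ii) and (iii) by setting all but one coordinate of $u$ equal to $\infty$.

(i) Let $\ell=\lceil r^{1/(\gamma+1)}\rceil$ and $\pi=1-Q_\ell$. Place $q=\lfloor r/(2\ell)\rfloor$ windows of length $\ell$ in $\{1,\dots,r\}$, with gaps of length $\ell$. The number of windows that contain an exceedance $X_t\not\le u$ has mean $q\pi$ and variance at most $q(\pi+K\ell^{-\gamma})$. By Chebyshev's inequality,
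$$e^{-\Theta}\le Q_r\le\frac{\pi+K\ell^{-\gamma}}{q\pi^2}.$$
Hence $\pi\le K(1/q+\ell^{-\gamma})\le K\delta_r$. Now delete from the interval the $\ell$ times nearest to those that determine $\mathcal E'$, or all its times if it is shorter. This changes the covariance by at most $\pi$, and the new covariance is at most $\alpha(\ell)$ in modulus.

(ii) By (i), $|Q_{s+t}-Q_sQ_t|\le K\delta_r$. So $Q_s$ is bounded away from zero for $s\le3\Theta r$, and $|G_{s+t}-G_s-G_t|\le K\delta_r$ for $s+t\le\Theta r$. It remains to apply the following fact. If $f(0)=0$ and $|f(s+t)-f(s)-f(t)|\le\varepsilon$ for $s+t\le\Theta r$, then
$$|f(s)-(s/r)f(r)|\le(\Theta+2)\varepsilon,\qquad 0\le s\le\Theta r. \tag{A.1}$$
To prove it, put $e(s)=f(s)-(s/r)f(r)$. Then $|e(s+r)-e(s)|\le\varepsilon$ and $|e(2s)-2e(s)|\le\varepsilon$. So $e^*=\max_{s\le r}|e(s)|$ satisfies $2e^*\le e^*+2\varepsilon$, and (A.1) follows.

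(iii) Fix an even $N\ge4\gamma/(\gamma-1)$, and now let $\ell=\lfloor\min(s/N,r^{2/(\gamma+1)})\rfloor$. Take three consecutive intervals of lengths $t_1,s,t_2$, and let $\chi_1,\chi_2,\chi_3$ indicate that they contain no exceedance. With primes referring to an independent copy of the series,
$$2(Q_{t_1+s+t_2}Q_s-Q_{t_1+s}Q_{s+t_2})=\mathbb E[(\chi_1-\chi_1')\chi_2\chi_2'(\chi_3-\chi_3')].$$
Cut the last $N\ell$ times of the middle interval into $N$ windows of length $\ell$. Let $Y_l$ indicate that at least one copy has an exceedance in window $l$. Let $Y_*$ indicate that neither copy has one in the rest of the middle interval. Then
$$\chi_2\chi_2'=Y_*\sum_{\mathcal J\subset\{1,\dots,N\}}(-1)^{|\mathcal J|}\prod_{l\in\mathcal J}Y_l .$$

Suppose that $\mathcal J$ omits some $l_0$. The factor $(\chi_1-\chi_1')Y_*\prod_{l\in\mathcal J,\,l<l_0}Y_l$ changes sign when the copies are exchanged, so it has mean zero. It is separated from the remaining factors by $\ell$ times. The term for $\mathcal J$ is therefore at most $8\alpha(\ell)$ in modulus.

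The term for the full set is at most $\mathbb E\prod_{l\text{ odd}}Y_l\le(\mathbb EY_1)^{N/2}+N\alpha(\ell)$ in modulus. By (ii), $\mathbb EY_1\le K(\ell/r+\delta_r)\le Kr^{(1-\gamma)/(1+\gamma)}$. Hence $(\mathbb EY_1)^{N/2}\le K\delta_r^2$.

Finally, $\alpha(\ell)\le K(s^{-\gamma}+\delta_r^2)$, and $s\ge r^{1/(\gamma+1)}$ implies $s^{-\gamma}\le\delta_r^2r/s$. Thus $f(t)=G_{s+t}-G_s$ is additive on $\{0,\dots,2r\}$ up to $\varepsilon=K\delta_r^2r/s$. By (A.1),
$$G_r=G_s+(1-s/r)f(r)+O(\varepsilon),\qquad G_{2r}=G_s+(2-s/r)f(r)+O(\varepsilon).$$
Eliminating $f(r)$ gives (iii). ∎

**Lemma A.2.** *Fix $x\in[0,\infty)^d$ and write $r=\lceil m/\tau\rceil$.*

*(i) Let $m\to\infty$, with $\tau$ bounded and $\delta_r=o(\tau)$. If $g_m(u)=\tau x$, then $g_r(u)=x+O(\delta_r/\tau)$ and $G_r(u)\to L(x)$.*

*(ii) For large $m$ and all $\tau\in(0,1]$, $|E_m(\tau x)-\tau E_r(x)|\le K\delta_r$. Under Assumption 3.3, $a(r)T_0(x)=O(\delta_r)$.*

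*(iii) Let Assumption 3.3 hold and let $x$ be regular. For each $\varepsilon>0$ there is a $K_\varepsilon$ such that, for $m\ge K_\varepsilon$ and all $\tau\in(0,1]$,*
$$|E_m(\tau x)-a(r)\{\tau T_1(x)+T_0(x)\}|\le\varepsilon a(r)+K_\varepsilon\delta_r^2/\tau .$$

*Proof.* Put $\mu=m/r$, so that $0\le\tau-\mu\le\tau/r$.

(i) Choose $u'$ with $g_r(u')=x+\mathbf 1$. Then $G_r(u')=L_r(x+\mathbf 1)$ is bounded. By Lemma A.1(ii), $g_m(u')=\mu(x+\mathbf 1)+O(\delta_r)$, which eventually exceeds $\tau x$ in every coordinate. So $u\ge u'$, and $G_r(u)$ is bounded. Lemma A.1(ii) now applies to $u$ and gives the first claim. The second follows because $L_r\to L$ locally uniformly.

(ii) Choose $u$ with $g_r(u)=x$. By Lemma A.1(ii),
$$g_m(u)=\tau x+O(\delta_r),\qquad L_m(g_m(u))=\tau L_r(x)+O(\delta_r).$$
For large $m$ the functions $L_m$ are uniformly Lipschitz on bounded sets, because copulas are Lipschitz and $C_m\to C_\infty$. This gives the inequality. Applying it with $(r,1/2,2x)$ in place of $(m,\tau,x)$ gives
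$$a(r)\{T_0(x)+o(1)\}=2E_r(x)-E_{2r}(2x)=O(\delta_r),$$
which proves the second claim.

(iii) It suffices to show that every sequence $(m,\tau)$ with $m\to\infty$ has a subsequence along which the left side is $o(a(r))+O(\delta_r^2/\tau)$. If $\delta_r/\tau$ is bounded away from zero along a subsequence, this follows from (ii). So assume that $\delta_r=o(\tau)$.

Choose $u$ with $g_m=g_m(u)=\tau x$. By (i) and Lemma A.1(ii),
$$g_r=x+O(\delta_r/\tau),\qquad g_{2r}/2=g_r+O(\delta_r).$$
Let $P(y)=L(y)-\nabla L(x)\cdot y$. This function is convex and homogeneous, and $0\le P(y)\le K|y-x|^2$ near $x$. By convexity it is $Kt$-Lipschitz on a ball of small radius $t$ about $x$. Therefore
$$(2-\mu)P(g_r)-(1-\mu)P(g_{2r})=\mu P(g_r)+2(1-\mu)\{P(g_r)-P(g_{2r}/2)\}=O(\delta_r^2/\tau).$$
Also $P(g_m)=0$. Write $G_s=\nabla L(x)\cdot g_s+P(g_s)+E_s(g_s)$, and apply Lemma A.1(iii) to both $G_m$ and $g_m$. The linear parts cancel, which leaves
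$$E_m(\tau x)=(2-\mu)E_r(g_r)-(1-\mu)E_{2r}(g_{2r})+O(\delta_r^2/\tau).$$
The first two terms on the right sum to
$$a(r)\{(2-\mu)T(x)-(1-\mu)2^\rho T(2x)+o(1)\}=a(r)\{\tau T_1(x)+T_0(x)+o(1)\}.\qquad∎$$

### Proof of Proposition 3.1

By passing to subsequences, assume that $c\to c_0\ge0$. Put $k=nc/m$, $\eta=m^{-\gamma}/c$ and $r=\lceil m/c\rceil$. Then $k\to\infty$, $\eta\to0$ and $\delta_r=o(c)$.

Let $Z_{ij}=-c^{-1}\log U_{ij}$. For $x\in\mathbb R^d$ define
$$H_n(x)=\frac1{c|I|}\sum_{i\in I}\mathbf 1(Z_{ij}<x_j\text{ for some }j),\qquad \Lambda_n=\mathbb EH_n,\qquad W_n=\sqrt k\,(H_n-\Lambda_n).$$
Define $\hat H_n$ in the same way from $\hat U_{ij}$. Then
$$\hat{\mathcal S}/c-s_m=\int_0^\infty e^{-z}(\hat H_n-\Lambda_n)(zw)\,dz. \tag{A.2}$$
The function $\Lambda_n(x)=\{1-C_m(e^{-cx_+})\}/c$ is 1-Lipschitz for the $\ell^1$ norm.

**Step 1: second moments.** Call $i,i'\in I$ *near* if $|i-i'|<2m$, and *far* otherwise. Each index is near to at most a fraction $Km/n$ of $I$. Moreover,
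$$|I|^{-2}\sum_{\text{far pairs}}\alpha(|i-i'|-m)\le K(m/n)m^{-\gamma}. \tag{A.3}$$
So if $\xi_i$ is a given function of the block starting at $i$, with $|\xi_i|\le1$, then
$$\operatorname{Var}\Big(|I|^{-1}\sum_{i\in I}\xi_i\Big)\le K(m/n)(\mathbb E|\xi_1|+m^{-\gamma}). \tag{A.4}$$
In particular, $W_n(0)=0$ and
$$\mathbb E\{W_n(x)-W_n(y)\}^2\le K(|x-y|+\eta). \tag{A.5}$$
It follows that, for fixed $x$ and $\Theta$,
$$\sup_{|y|\le\Theta}|W_n(x+y/\sqrt k)-W_n(x)|\to0\quad\text{in probability}. \tag{A.6}$$
Indeed, (A.5) handles a finite grid of values of $y$ with mesh $\varepsilon$. Since $H_n$ is monotone and $\Lambda_n$ is Lipschitz, the other values of $y$ add at most $K\varepsilon$.

Next we bound ties. Let $U,U'$ be uniform variables whose $\sigma$-fields have mixing coefficient $\alpha$. Let $f$ take independent random signs on $N$ equal cells of $[0,1]$. Averaging the inequality $\operatorname{Cov}(f(U),f(U'))\le4\alpha$ over the signs gives $\mathbb P(U=U')\le4\alpha+1/N$. Hence $\mathbb P(U=U')\le4\alpha$.

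Let $J$ be the largest atom of the $d$ marginal empirical distributions of $(U_{ij})_{i\in I}$. Counting pairs within that atom gives $J^2\le K(m/n)J+J'$, where $J'$ is the fraction of all pairs that are far and tied in some coordinate. By (A.3),
$$\mathbb E(\sqrt kJ/c)^2\le K(1/k+\eta)\to0. \tag{A.7}$$

**Step 2: means and covariances.** Fix $x\ge0$ and choose $u$ with $g_m(u)=cx$. Lemmas A.2(i) and A.1(ii) give
$$Q_s(u)=\exp\{-c(s/m)L(x)\}+o(c)\quad\text{uniformly in }s\le m.$$
So $\Lambda_n(x)\to\Lambda(x)=\{1-e^{-c_0L(x_+)}\}/c_0$ on $\mathbb R^d$, where the limit means $L(x_+)$ if $c_0=0$.

Take two blocks that share $\xi m$ times, with thresholds corresponding to $x,y\ge0$. Split their union into the common part and the two outer parts. By Lemma A.1(i), the covariance of the two exceedance indicators is
$$e^{-c\{L(x)+L(y)\}}\{e^{c\xi\Delta(x,y)}-1\}+o(c),$$
uniformly in $\xi$. For blocks that do not overlap it is $o(c)$. Sum over near pairs, and use (A.3) for far pairs. This gives
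$$\operatorname{Cov}(W_n(x),W_n(y))\to e^{-c_0\{L(x)+L(y)\}}\sum_{q\ge1}\psi_q^\Psi c_0^{q-1}\Delta(x,y)^q . \tag{A.8}$$

**Step 3: normality with known margins.** Consider a fixed linear combination of values of $W_n$. Group the indices $i$ according to the intervals $((l-1)m,lm]$. Up to $O(k^{-1/2})$, the combination is then a sum of $N=\lfloor n/m\rfloor-1$ centered stationary terms, each bounded by $K/\sqrt k$. As in (A.4), the sum of any $j$ of these terms has variance at most $Kj/N$.

Form alternating big and small groups of $b_1=\lfloor k^{1/2-\varepsilon}\rfloor$ and $b_2=\lfloor k^{1/2-2\varepsilon}\rfloor$ terms. The small groups and the remainder have variance $O(b_2/b_1+b_1/N)\to0$. The covariances between distinct big groups sum to $O(\eta)$. Replacing the big groups by independent copies changes the characteristic function by at most
$$16(N/b_1)\,\alpha((b_2-1)m)\le K\eta\,k^{1/2+\varepsilon-\gamma(1/2-2\varepsilon)} .$$
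This tends to zero for small $\varepsilon$, since $\gamma>1$. Each big group is bounded by $Kk^{-\varepsilon}$, so Lindeberg's theorem applies.

Thus the finite-dimensional distributions of $W_n$ are asymptotically normal with covariance (A.8). Since second moments also converge, $W_n(x)^2$ is uniformly integrable for each $x$.

**Step 4: ranks.** We use a monotonicity argument in the spirit of Ghosh [19]. Fix $z>0$. Put
$$\hat I_j=\{i:\hat U_{ij}>e^{-czw_j}\},\qquad I_j(t)=\{i:Z_{ij}<t\}.$$
For given $j$ these are all upper level sets of $i\mapsto M_{ij}$, so they are ordered by inclusion. Their sizes satisfy
$$\frac{|\hat I_j|}{c|I|}=\Lambda_n(zw^j)+O(J/c),\qquad \frac{|I_j(t)|}{c|I|}=H_n(te_j).$$
Comparing $\hat I_j$ with $I_j(zw_j)$ gives
$$\sqrt k\,|\hat H_n(zw)-H_n(zw)|\le\sum_{j=1}^d|W_n(zw^j)|+d\sqrt kJ/c. \tag{A.9}$$

Let $\zeta(z)$ have coordinates $\zeta_j(z)=-e^{c_0zw_j}W_n(zw^j)$. The derivative of $t\mapsto\Lambda_n(te_j)$ at $t>0$ is $e^{-ct}$. So by (A.6), for $t_\pm=zw_j+\{\zeta_j(z)\pm\varepsilon\}/\sqrt k$,
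$$\sqrt k\,\{H_n(t_\pm e_j)-\Lambda_n(zw^j)\}=\pm\varepsilon e^{-c_0zw_j}+o_{\mathbb P}(1).$$
Together with (A.7), this shows that $I_j(t_-)\subset\hat I_j\subset I_j(t_+)$ with probability tending to one. Take unions over $j$, apply (A.6) at $zw$, and let $\varepsilon\to0$. We obtain
$$\sqrt k\,(\hat H_n-\Lambda_n)(zw)=W_n(zw)+D_n(z,\zeta(z))+o_{\mathbb P}(1), \tag{A.10}$$
where $D_n(z,y)=\sqrt k\,\{\Lambda_n(zw+y/\sqrt k)-\Lambda_n(zw)\}$. By (A.7), (A.9) and Step 3, the remainder in (A.10) tends to zero in $L^2$. By (A.5), its $L^2$ norm is bounded uniformly for $z$ in bounded sets.

**Step 5: linearization by convexity.** The quotient $D_n(z,y)$ need not converge, but its integrals in $z$ do. For $s\ge0$, the function
$$f_n(y)=\int_{-\infty}^s\Lambda_n(zw+y)\,dz=\frac1c\,\mathbb E\max_j\Big(s-\frac{Z_{1j}-y_j}{w_j}\Big)_+$$
is convex in $y$. It converges pointwise to $f(y)=\int_{-\infty}^s\Lambda(zw+y)\,dz$. The part of this last integral over $z<0$ is $O(|y|^2)$. So dominated convergence shows that $f$ is differentiable at $0$, with gradient $\int_0^s\nabla\Lambda(zw)\,dz$.

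For fixed $t>0$ and large $n$, convexity gives
$$\frac{f_n(0)-f_n(-ty)}t\le\sqrt k\,\{f_n(y/\sqrt k)-f_n(0)\}\le\frac{f_n(ty)-f_n(0)}t .$$
Let $n\to\infty$ and then $t\to0$. Writing $\tilde D_n(z,y)=D_n(z,y)-\nabla\Lambda(zw)\cdot y$, we get
$$\int_s^{s'}\tilde D_n(z,y)\,dz\to0\qquad(0\le s<s'). \tag{A.11}$$
The convergence is locally uniform in $y$, because $\tilde D_n$ is uniformly Lipschitz in $y$.

Fix $\Theta$ and cut $[0,\Theta]$ into intervals of length at most $\varepsilon<1$. In $\int_0^\Theta e^{-z}\tilde D_n(z,\zeta(z))\,dz$, replace $e^{-z}$ and $\zeta(z)$ by their values at the right endpoints. By (A.5), the error in $L^2$ is at most $K_\Theta(\varepsilon+\eta)^{1/2}$. The resulting finite sum tends to zero in probability by (A.11), and in $L^2$ by uniform integrability. So the integral tends to zero in $L^2$.

Put
$$Y_n(z)=W_n(zw)+\nabla\Lambda(zw)\cdot\zeta(z)=e^{-c_0zA}\sum_{j=0}^d\theta_je^{c_0L(zw^j)}W_n(zw^j).$$
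Since $L(w^j)\le A$, (A.5) bounds the $L^2$ norm of $Y_n(z)$ by $K(1+z)^{1/2}$ for all $z$. By (A.9), the same bound holds for the left side of (A.10). We may therefore let $\Theta\to\infty$ in (A.2), and conclude that
$$\sqrt k\,(\hat{\mathcal S}/c-s_m)-\int_0^\infty e^{-z}Y_n(z)\,dz\to0\quad\text{in }L^2 .$$

**Step 6: conclusion.** By (A.5), the last integral can be approximated in $L^2$ by Riemann sums. By Step 3 it is asymptotically normal, with convergence of second moments. By (A.8) and the substitution $s=z(1+c_0A)$, its limiting variance is $(1+c_0A)^{-3}V^\Psi(\lambda_0)$.

By Step 2 and dominated convergence, $s_m\to A/(1+c_0A)$. The function $\phi_c$ is $(1+2c)^2$-Lipschitz and has a bounded second derivative near this limit. Also $\phi_c'(s_m)\to(1+c_0A)^2$. Uniform integrability now gives
$$\sqrt k\,\big\{\hat A-A_{m,c}-(1+c_0A)^2(\hat{\mathcal S}/c-s_m)\big\}\to0\quad\text{in }L^2 .$$
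Since $k=(1+cA)n/R$, the claims about $\hat A$ follow.

For $\hat A^\circ$, omit Steps 4 and 5 and take $Y_n(z)=W_n(zw)$. The argument of $\phi_c$ then has mean exactly $s_m$. The bound $|\phi_c(s)-\phi_c(s_m)-\phi_c'(s_m)(s-s_m)|\le K(s-s_m)^2$ gives the last claim. ∎

### Proof of Proposition 3.2

Let $\rho>-2\kappa$, so that $\delta_r^2=o(a(r))$. Fix a regular $x$ and $\tau\in(0,1]$. Divide the inequality of Lemma A.2(iii) by $a(r)$ and let $m\to\infty$. This gives
$$\tau^\rho T(\tau x)=\tau T_1(x)+T_0(x).$$
By continuity the identity holds for all $x$. Applied to $tx$ with $t>1$, it shows that $\tau\mapsto\tau^\rho T(\tau x)$ is affine on $(0,t]$. So the identity holds for all $\tau>0$.

If $\rho>-\kappa$, then $\delta_r=o(a(r))$, and Lemma A.2(ii) forces $T_0=0$. ∎

### Proof of Proposition 3.3

We may assume that $c\to c_0$. Step 2 above gives $s_m-s_\infty\to0$. Hence, by (2.1),
$$A_{m,c}-A=\frac{(1+cA)^2+o(1)}c\int_0^\infty e^{-z}(C_\infty-C_m)(e^{-czw})\,dz. \tag{A.12}$$

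**The case $c_0>0$.** Assumption 3.3 and the substitution $s=z(1+cA)$ give (i). Part (iii) then follows from (3.1), since $a(R)\sim\lambda^{-\rho}a(m)$.

For (ii), pass to a subsequence along which either $a(m)=O(\delta_m)$ or $\delta_m=o(a(m))$. In the first case (ii) is immediate from (i). In the second case Lemma A.2(ii) shows that $T$ is homogeneous of order $1-\rho$. Then $T=T_1$, and (ii) again follows from (i).

**The case $c_0=0$.** Now $R\sim m/c$. The range $z>1/c$ contributes $O(a(m)e^{-1/c}/c)$ to (A.12), which is $o(a(R))$ by Potter's bound. For $z\le1/c$, the mean value theorem gives
$$(C_\infty-C_m)(e^{-czw})=\omega_n(z)E_m(czw),$$
where $0\le\omega_n\le1$ and $\omega_n(z)\to1$ for each $z$. Let $r_z=\lceil m/(cz)\rceil\ge m$. Then
$$\frac{a(r_z)}{a(R)}\to z^{-\rho},\qquad \frac{a(r_z)}{a(R)}\le K(1+z^{1-\rho}),\qquad \delta_{r_z}\le Kz^\kappa R^{-\kappa}.$$

By Lemma A.2(ii), uniformly in $z\le1/c$,
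$$E_m(czw)/c=z\,a(r_z)\{T_1(w)+o(1)\}+O(z^\kappa R^{-\kappa}/c).$$
Dominated convergence in (A.12) gives (ii).

If $w$ is regular, Lemma A.2(iii) gives
$$|E_m(czw)-a(r_z)\{czT_1(w)+T_0(w)\}|\le\varepsilon a(r_z)+K_\varepsilon z^{2\kappa-1}R^{-2\kappa}/c .$$
Under the conditions of (iii), the integral in (A.12) is therefore $a(R)\{\Gamma(1-\rho)T_0(w)+o(1)\}$. Since $\lambda\sim c\to0$, this proves (iii). ∎

### Proof of Proposition 4.1

We use the spectral representation $L(x)=\mathbb E\max_jx_j\Xi_j$, where $\Xi\ge0$, $\mathbb E\Xi_j=1$ and $\sum_j\Xi_j=d$ [21, Chapter 6]. Put $y_j(\Xi)=w_j\Xi_j$ and $y_0=\max_{j\ge1}y_j$. Let $\mu$ be the product of Lebesgue measure on $(0,\infty)$ and the law of $\Xi$. Then
$$\Delta(sw^i,s'w^j)=\mu\{(t,\Xi):t<sy_i(\Xi),\ t<s'y_j(\Xi)\}.$$
Fubini's theorem gives
$$v_q=\int f_q^2\,d\mu^{\otimes q}\ge0,\qquad f_q=\sum_{j=0}^d\theta_j\exp\Big\{-\max_{l\le q}\frac{t_l}{y_j(\Xi^{(l)})}\Big\}.$$
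If $v_2=0$, the continuous function $f_2$ vanishes on $(\operatorname{supp}\mu)^2$. Its restriction to the diagonal is $f_1$, so $v_1=0$.

Suppose that $v_1=0$. Since the one-sided partial derivatives of $L$ agree at $w$, the index $j^*\ge1$ that maximizes $y_j$ is almost surely unique, and $\partial_jL(w)=\mathbb E[\Xi_j\mathbf 1(j^*=j)]$. Letting $t\to\infty$ in $e^{t/y_0}f_1=0$ gives $\partial_{j^*}L(w)=1$ almost surely. So every $\partial_jL(w)$ is $0$ or $1$.

The remaining claims follow from $\psi_1^{\rm O}=\psi_1^{\rm D}=1$ and $0<\psi_q^{\rm O}<\psi_q^{\rm D}$ for $q\ge2$. ∎

### Proof of Proposition 4.2

The functions $B$ and $\sigma$ are positive and continuous on $(0,\bar c]$. As $c\to0$, $\sigma(c)$ is asymptotic to a positive multiple of $1/c$. By (3.1), $B(c)$ is asymptotic to a positive multiple of $c^{-2\rho}$ in case (b), and of $c^{-2\rho-2}$ in case (c).

Take any sequence $(\nu,m,c)$ with $h_n\le m\le2\nu/h_n$ and $c\in[\underline c_n,\bar c]$. Every positive power of $h_n$ grows faster than every power of $\log n$. So Assumption 3.2 holds with sample size $\nu$. In cases (a), (b) and (c), apply parts (i), (ii) and (iii) of Proposition 3.3, respectively. They give
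$$A_{m,c}(w)-A(w)=m^\rho\{\beta(c,w)+o(B(c)^{1/2})\}.$$
Together with Proposition 3.1, this shows that, uniformly over the stated range,
$$\mathrm{MSE}_\nu(m,c)\sim\Phi_\nu(m,c):=B(c)m^{2\rho}+\sigma(c)m/\nu . \tag{A.13}$$
We can write $\Phi_\nu(m,c)=\Phi^*_\nu(c)\,\varphi(m/m^*_\nu(c))$, where $\varphi(t)=(1-\vartheta)t^{2\rho}+\vartheta t$ and
$$m_\nu^*(c)=\Big\{\frac{-2\rho B(c)\nu}{\sigma(c)}\Big\}^{1-\vartheta},\qquad \Phi^*_\nu(c)=(1-2\rho)(-2\rho)^{-\vartheta}B(c)^{1-\vartheta}\Big\{\frac{\sigma(c)}\nu\Big\}^\vartheta .$$
The function $\varphi$ has its unique minimum $1$ at $t=1$, and it diverges at $0$ and $\infty$. Uniformly in $c$ we have $m^*_\nu(c)=\nu^{1-\vartheta}n^{o(1)}$. This lies in $[2h_n,\nu/(2h_n)]$ for large $n$, provided that $\nu$ is at least a fixed positive power of $n$. Taking $\nu=n$ proves the claim. ∎

### Proof of Proposition 4.3

The behavior of $B$ and $\sigma$ found above has two consequences on $[\underline c_n,\bar c]$. First, $\Phi^*_\nu(c)\ge\nu^{-\vartheta}/K$. Second, $\log B$ and $\log\sigma$ are uniformly continuous in $\log c$, uniformly in $n$. So the minimum of $\Phi_{\nu_2}$ over the candidates is $\{1+o(1)\}\inf_c\Phi^*_{\nu_2}(c)$. There are $O(\log^4n)$ candidate pairs.

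Let $M_i^\circ$ be $\hat M_i$ with $A$ in place of $\tilde A$. It is an average of bounded functions of disjoint blocks of length $\nu_i$. Its mean is $\mathrm{MSE}_{\nu_i}\ge1/(K\nu_i)$. By (A.4), the ratio $M_i^\circ/\mathrm{MSE}_{\nu_i}$ has variance at most $K\nu_2^2/n_0$.

Write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^{\mathcal W}$. Propositions 3.1 and 3.3(i) give
$$\mathbb E\|\tilde A-A_{\nu_2,\bar c}\|^2\le K\nu_2/n_0,\qquad \|A_{\nu_2,\bar c}-A\|=O(\nu_2^\rho)=o(\nu_2^{-\vartheta/2}).$$
Let $\Omega_n$ be the event on which both of the following hold:

- $|M_i^\circ/\mathrm{MSE}_{\nu_i}-1|\le1/\log n$ for $i=1,2$ and all candidates;
- $\|\tilde A-A_{\nu_2,\bar c}\|\le\nu_2^{-\vartheta/2}/\log n$.

Chebyshev's inequality and a union bound give $\mathbb P(\Omega_n^c)\le n^{-1+4/p+o(1)}\to0$.

We now work on $\Omega_n$, where all $o(1)$ terms have deterministic bounds. By the triangle inequality, $|\hat M_i^{1/2}-(M_i^\circ)^{1/2}|\le\|\tilde A-A\|$. So (A.13) gives $\hat M_i/\Phi_{\nu_i}\to1$ uniformly over the candidates. The factorization of $\Phi_\nu$ then yields
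$$\frac{\Phi^*_{\nu_2}(\hat c)}{\inf_c\Phi^*_{\nu_2}(c)}\to1,\qquad \frac{\hat m_i}{m^*_{\nu_i}(\hat c)}\to1\quad(i=1,2).$$
The first ratio does not change when $\nu_2$ is replaced by $n$. Since $\nu_1(\nu_2/\nu_1)^{p-1}\sim n$, the second limit gives $\hat m/m_n^*(\hat c)\to1$. By (A.13), $\mathrm{MSE}_\nu(\hat m,\hat c)/\mathrm{MSE}^*_n\to1$ on $\Omega_n$, for both $\nu=n$ and $\nu=n-2n_0$. This proves the first claim.

The pair $(\hat m,\hat c)$ depends only on $X_1,\dots,X_{n_0}$. The loss of each candidate is a bounded function of $X_{2n_0+1},\dots,X_n$. Applying the covariance inequality to each candidate gives
$$\mathbb E\|\hat A^{\rm ad}-A\|^2=\mathbb E\,\mathrm{MSE}_{n-2n_0}(\hat m,\hat c)+O(\alpha(n_0)\log^4n)=\{1+o(1)\}\,\mathrm{MSE}_n^*+O(n^{-1+4/p+o(1)}).$$
Finally, $\mathrm{MSE}^*_n\ge n^{-\vartheta}/K$, and $p>4(1-2\rho)$ is equivalent to $-1+4/p<-\vartheta$. ∎

### Proof of Proposition 5.1

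Put $\epsilon=1+\rho\le1/(\gamma+1)$. Take a Poisson process of points $(t,y)\in\mathbb Z\times(0,\infty)$, whose intensity is counting measure times Lebesgue measure. Give each point an independent lag $D=D(y)$. For $y\le1$ let $D=\lfloor y^{-\epsilon}+\xi\rfloor$ with $\xi$ uniform on $(0,1)$, so that $\mathbb ED=y^{-\epsilon}$. For $y>1$ let $D=0$. Define
$$X_{s,1}=-\min\{y:t=s\},\qquad X_{s,2}=-\min\{y:t+D=s\},$$
where the minima are over the points of the process. This series is stationary. Each component is an independent sequence of negated standard exponential variables.

The past $(X_s)_{s\le0}$ depends only on the points with $t\le0$. The future $(X_s)_{s\ge h}$ agrees with a function of the points with $t>0$, unless some point has $t\le0$ and $t+D\ge h$. Hence
$$\alpha(h)\le2\int_0^1\mathbb E(D(y)-h+1)_+\,dy .$$
If $\epsilon\le0$, the integral vanishes for $h\ge2$. If $\epsilon>0$, it is $O(h^{1-1/\epsilon})$, which is both $O(h^{-\gamma})$ and $o(h^\rho)$.

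Computing the probability that no point causes an exceedance of $-x/m$ at times $1,\dots,m$ gives
$$L_m(x)=x_1+x_2-\int_0^{(x_1\wedge x_2)/m}\mathbb E(m-D(y))_+\,dy=x_1\vee x_2+\int_0^{(x_1\wedge x_2)/m}\mathbb E\min(D(y),m)\,dy .$$
The last integral lies between $0$ and $m^\rho(x_1\wedge x_2)^{-\rho}/|\rho|$. When $x_1\wedge x_2\le m$, it differs from this upper bound by at most $\int_0^1\mathbb E(D(y)-m)_+\,dy=o(m^\rho)$. Since $e^{-x_1\vee x_2}(x_1\wedge x_2)^{-\rho}\to0$ as $|x|\to\infty$, the convergence in Assumption 3.3 is uniform, with the stated $T$. This $T$ is homogeneous of order $-\rho$, so $T_0=T$.

Now let $\rho=-\kappa$ and $cm^\gamma\le K$. For $y\le2c/m$ we have $y^{-\epsilon}\ge m/K$. So $E_m(czw)\ge c/K$ for $z\in[1,2]$ and large $m$. Since $E_m\ge0$ everywhere, (2.1) gives $s_m-s_\infty\ge1/K$. The function $\phi_c$ has slope at least one until it reaches 2, and the last claim follows. ∎

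## References

[1] N. Zou, "POT-flavored estimator of Pickands dependence function," arXiv:2202.05935, 2022.

[2] A. Bücher and C. Zhou, "A horse race between the block maxima method and the peak-over-threshold approach," *Statistical Science*, vol. 36, 2021.

[3] J. Pickands III, "Multivariate extreme value distributions," *Bulletin of the International Statistical Institute*, vol. 49, 1981.

[4] C. Genest and J. Segers, "Rank-based inference for bivariate extreme-value copulas," *The Annals of Statistics*, vol. 37, 2009.

[5] P. Naveau, A. Guillou, D. Cooley, and J. Diebolt, "Modelling pairwise dependence of maxima in space," *Biometrika*, vol. 96, 2009.

[6] G. Marcon, S. Padoan, P. Naveau, P. Muliere, and J. Segers, "Multivariate nonparametric estimation of the Pickands dependence function using Bernstein polynomials," *Journal of Statistical Planning and Inference*, vol. 183, 2017.

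[7] A. Bücher and J. Segers, "Extreme value copula estimation based on block maxima of a multivariate stationary time series," *Extremes*, vol. 17, 2014.

[8] N. Zou, S. Volgushev, and A. Bücher, "Multiple block sizes and overlapping blocks for multivariate time series extremes," *The Annals of Statistics*, vol. 49, 2021.

[9] A. Bücher, S. Volgushev, and N. Zou, "On second order conditions in the multivariate block maxima and peak over threshold method," *Journal of Multivariate Analysis*, vol. 173, 2019 (arXiv:1808.10828).

[10] H. Drees, "Bias correction for estimators of the extremal index," arXiv:1107.0935, 2011.

[11] Z. Chen and R. Kulik, "Asymptotic expansions for blocks estimators: PoT framework," arXiv:2309.03163, 2023.

[12] H. Drees and S. Neblung, "Asymptotics for sliding blocks estimators of rare events," *Bernoulli*, vol. 27, 2021.

[13] Y. Cissokho and R. Kulik, "Estimation of cluster functionals for regularly varying time series: sliding blocks estimators," *Electronic Journal of Statistics*, vol. 15, 2021.

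[14] P. Hall, "Using the bootstrap to estimate mean squared error and select smoothing parameter in nonparametric problems," *Journal of Multivariate Analysis*, vol. 32, 1990.

[15] J. Danielsson, L. de Haan, L. Peng, and C. G. de Vries, "Using a bootstrap method to choose the sample fraction in tail index estimation," *Journal of Multivariate Analysis*, vol. 76, 2001.

[16] G. Haiman, "First passage time for some stationary processes," *Stochastic Processes and their Applications*, vol. 80, 1999.

[17] J. Ginibre, "General formulation of Griffiths' inequalities," *Communications in Mathematical Physics*, vol. 16, 1970.

[18] D. H. Hyers, "On the stability of the linear functional equation," *Proceedings of the National Academy of Sciences*, vol. 27, 1941.

[19] J. K. Ghosh, "A new proof of the Bahadur representation of quantiles and an application," *The Annals of Mathematical Statistics*, vol. 42, 1971.

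[20] R. C. Bradley, "Basic properties of strong mixing conditions. A survey and some open questions," *Probability Surveys*, vol. 2, 2005.

[21] L. de Haan and A. Ferreira, *Extreme Value Theory: An Introduction*. Springer, 2006.
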